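# A combined-index approach to polynomial-time estimation and structure recovery in monotone nested index models with independent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wang, Zhu and Liang (2012) noticed that one combined index can determine both directions of a partially linear single-index model, because the two parts use different covariates. We develop this idea for nested index models. In these models indices are composed along a tree with $d$ leaves and depth $D$, no covariate is used twice, and all links are unknown and monotone. Suppose that the covariates are independent and the response is bounded. When the tree is known, one pass of bivariate regressions estimates the regression function in polynomial time with $L^1$ error $2^Dd^{7/4}n^{-1/4}$, up to logarithms. The links may be discontinuous and the covariates discrete. For smooth links and indices of controlled spread, the squared $L^2$ error is $C^D(d/n)^{1/2}$, up to logarithms. Under further conditions of nonzero average curvature, small individual inputs and sufficient signal, an unknown tree hidden among $p$ covariates is recovered exactly. For balanced trees with comparable weights, $C^Dd^{1+1/D}\log(pn)$ observations suffice. Two statistical query lower bounds show that the cost of depth cannot be reduced to $\exp(D^{o(1)})$, and that monotonicity alone is not enough when the tree is unknown.

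**AMS subject classifications:** Primary 62G08; secondary 62G20, 68Q32.

**Keywords and phrases:** Dimension reduction, discrete covariates, nested regression, partially linear single-index model, read-once network, statistical queries, variable selection.

## 1. Introduction

The partially linear single-index model (PLSIM) of Carroll et al. (1997) is usually fitted by minimizing a nonconvex criterion from a starting value. Zhang et al. (2012) avoided this. The two parts of the model involve disjoint sets of covariates, so a suitable vector of the central subspace splits into multiples of the two coefficient vectors. Their theory needs a linearity condition and a dimension of order $o(n^{1/3})$. They left four matters open: dimensions above $n$, a growing number of relevant covariates, discrete covariates, and the allocation of covariates to the two parts. Wang et al. (2015) treated sums of index models over known groups.

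Disjointness is the essential property here, and it does not depend on there being only two parts or one nonlinear layer. Indices may be transformed and added to form new indices, any number of times. Nested models of this kind include generalized additive models with an unknown link and neural networks whose graph is a tree. Horowitz and Mammen (2007) showed that they admit one-dimensional rates when the structure is given and the links are smooth. Bauer and Kohler (2019) and Schmidt-Hieber (2020) obtained related results for deep networks. These theorems concern global or near-global minimizers of nonconvex criteria and do not provide efficient algorithms.

Computational guarantees cover narrower classes. Kalai (2004) and Kalai and Sastry (2009) handle a single monotone Lipschitz link under general designs. Schapire (1994) learns read-once Boolean formulas under product distributions. Tree-structured threshold networks have been learned with membership queries (Hancock et al., 1994), and from random examples for special architectures (Golea et al., 1996). Malach and Shalev-Shwartz (2019) learn Boolean circuits on a known tree one layer at a time. Nichani et al. (2023) and Dandi et al. (2025) analyse gradient methods for particular hierarchical targets. We know of no polynomial-time guarantee for real-valued nested models with unknown links, unbounded fan-in and growing depth.

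We give such a guarantee for monotone links and independent covariates. For a known tree, the cost is polynomial in $d$, $2^D$ and the inverse accuracy, with no smoothness or signal condition (Theorem 3.1). Under smoothness conditions the sample size is $C^Dd$, up to logarithms (Theorem 3.2). Under curvature and signal conditions, the relevant covariates and the whole tree are recovered, and $p$ may far exceed $n$ (Theorem 3.4). For a PLSIM meeting those conditions, this determines which covariates belong to the linear part. Theorem 3.6 shows that restrictions on depth and on unknown trees are needed by every statistical query algorithm.

The method has several antecedents. The order property in Section 2 is weak separability in the sense of Gorman (1968). Rounding a state according to its conditional mean is used for monotone branching programs by Meka and Zuckerman (2013). Reading a formula from low-order interactions goes back to Schapire (1994), and our interaction matrix is that of principal Hessian directions (Li, 1992).

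Section 2 describes the model. Section 3 gives the procedures and results, and Section 4 discusses their limits. Conditions and proofs are in the Appendix. The paper contains no numerical study.

## 2. Models and dimension reduction framework

Let $Y$ be the response and $\mathbf T=(T_1,\dots,T_p)^\tau$ the covariates. Consider a rooted tree whose $d\ge2$ leaves are distinct elements of $\{1,\dots,p\}$. Its internal nodes are called *units*. Each unit $u$ has a set $\mathrm{ch}(u)$ of at least two children. The root is $o$, and the depth $D$ is the largest number of units on a path from the root to a leaf. The *monotone nested index model* is

$$
h_j=g_j(T_j),\qquad s_u=\sum_{c\in\mathrm{ch}(u)}h_c,\qquad h_u=g_u(s_u),\qquad E(Y\mid\mathbf T)=f(\mathbf T)=h_o, \tag{2.1}
$$

where $j$ ranges over leaves and $u$ over units. Each link $g_j$ or $g_u$ is an unknown monotone function on $\mathbb R$, of unknown direction. Weights and intercepts are absorbed into the links. Only the conditional mean is modelled, so the errors may be heteroscedastic.

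The PLSIM $E(Y\mid\mathbf X,\mathbf Z)=\mathbf X^\tau\boldsymbol\beta+g(\mathbf Z^\tau\boldsymbol\theta)$ with monotone $g$ has depth two. Its root has the identity link, and the children of the root are the linear covariates and one further unit.

A *block* is the set of leaves below a nonempty collection of children of one unit. For any set $S$ of covariates, put

$$m_S(t)=Ef(t,\mathbf T_{S^c}).$$

For independent covariates this equals $E(Y\mid\mathbf T_S=t)$. We call $m_S$ the *combined index* of $S$.

Let $S$ be a block. Then $f(t,z)$ depends on $t$ only through a partial sum of one index $s_u$. It is monotone in that sum, in a direction that does not depend on $z$. Hence $f(t,z)-f(t',z)$ never changes sign as $z$ varies, and

$$
E|f(t,\mathbf T_{S^c})-f(t',\mathbf T_{S^c})|=|m_S(t)-m_S(t')|. \tag{2.2}
$$

Thus one scalar, which is an ordinary regression function, carries the entire effect of the block. It also measures errors on the scale of the final output, however many links lie above the block. No linearity condition is involved. This suggests replacing two combined indices by one, repeatedly, until only $f$ remains.

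## 3. Estimation and main results

We observe $n$ independent copies of $(\mathbf T,Y)$. Let $B$ be a known bound on $|Y|$, or more generally a clipping level satisfying Condition (A2). In both procedures below, responses are first clipped to $[-B,B]$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the law of $\mathbf T$, and $\|\cdot\|$ is the Euclidean norm.

### 3.1. Estimation procedure for a known tree

**Step 1.** Let $d_c$ be the number of leaves below node $c$. Replace each unit $u$ by a binary tree on its children in which child $c$ has depth at most $\lceil\log_2(d_u/d_c)\rceil$. This is possible by Kraft's inequality. The result is a binary tree whose $2d-1$ nodes are blocks and whose height satisfies
$$H\le D+\log_2d.$$

**Step 2.** Split the sample evenly into $H+2$ folds. Assign one fold to each level of the binary tree, and let $\hat\mu$ be the mean response in the remaining fold. Put $N=\lceil(n/d)^{1/4}\rceil$. Form the grid
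$$\hat\mu,\qquad \hat\mu\pm(B/n)(1+1/N)^k,\quad k=0,1,\dots,$$
stopping at the first $k$ with $(1+1/N)^k\ge2n$. It has $K=O(N\log n)$ points. Let $R$ denote rounding to the nearest grid point.

**Step 3.** For a leaf $S=\{j\}$, let $\tilde m_S$ be the least squares fit of the response by a step function of $T_j$ with at most $K$ pieces. Set $\hat m_S=R(\tilde m_S)$.

**Step 4.** Move up the binary tree. For a node $S$ with children $S_1,S_2$, let $\tilde m_S$ be the mean response within each cell of the pair $(\hat m_{S_1},\hat m_{S_2})$, with value zero in empty cells. Set $\hat m_S=R(\tilde m_S)$. The estimator $\hat f$ is the function obtained at the root.

Each node uses the fold of its level. Step 3 is a standard dynamic program, so the running time is polynomial in $n$ and $d$. No starting value is needed. Write

$$\epsilon_n=B\,(H\log^3n)^{1/2}(d/n)^{1/4}.$$

### 3.2. Error bounds

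**Theorem 3.1.** *In model (2.1), let the tree be known and $n\ge8d$. Assume independent covariates (A1) and the response condition (A2). Then, for an absolute constant $C$,*
$$E\|\hat f-f\|_1\le C\,2^Dd^{3/2}\epsilon_n .$$

**Remark 1.** For $|Y|\le1$, accuracy $\epsilon$ is reached with $16^Dd^7\epsilon^{-4}$ observations, up to logarithms. Time and sample size are therefore polynomial whenever $D=O(\log d)$. The bound is uniform over all marginal laws, all weights and all monotone links. In particular it covers tree-structured threshold and ReLU networks with arbitrary real weights, subject to (A2).

For smooth links, the errors of different blocks add in squares.

**Theorem 3.2.** *In addition to the conditions of Theorem 3.1, assume (A3): the links are smooth with bounded relative curvature, and each index has spread at most $\nu$ on the scale of that curvature. Then, for an absolute constant $C$,*
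$$E\|\hat f-f\|_2^2\le C\,e^{4\nu D}\epsilon_n^2 .$$

**Remark 2.** For fixed $D$, $\nu$ and $B$, consistency holds once $n/d$ exceeds a power of $\log n$. Even the linear model requires $n/d\to\infty$.

Some dependence can be allowed when the design is known. Let $P$ be the law of $\mathbf T$ and $P_S$ that of $\mathbf T_S$. The weights below implement marginal integration (Linton and Nielsen, 1995).

**Proposition 3.3.** *In model (2.1), let the tree be known, $|Y|\le B$ and $n\ge8d$. Take any binary refinement of the tree, of height $H$. Suppose that for each of its nodes the ratio $\varpi_S=d(P_S\otimes P_{S^c})/dP$ is known and lies in $[\Lambda^{-1},\Lambda]$. Use the response $Y\varpi_S(\mathbf T)$ at node $S$, and $\Lambda B$ in place of $B$ in the procedure. Then*
$$E\|\hat f-f\|_1\le C\Lambda(4\Lambda^2)^Hd\,\epsilon_n .$$

For example, suppose that $\mathbf T$ is a Markov chain and the nodes are intervals. Suppose also that the density of each adjacent pair, relative to the product of its marginals, lies in $[\Lambda_0^{-1},\Lambda_0]$. Then $\varpi_S$ involves at most three pairwise density ratios, and $\Lambda=\Lambda_0^3$ works in every dimension.

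### 3.3. Variable selection and recovery of the tree

Now neither the tree nor its leaves are known. Let the covariates be standardized, and define
$$b_j=E(YT_j),\qquad M_{ij}=E(YT_iT_j)\quad(i\ne j).$$
The vector $b$ is the least squares version of the combined index of Zhang et al. (2012). Write $b_A$ for its restriction to a set $A$, and identify each node with the set of leaves below it.

Let $F_u(x)$ be the mean of $h_o$ when $s_u$ is set equal to $x$. Put
$$\alpha_u=EF_u'(s_u),\qquad \Gamma_u=\frac{Eg_u''(s_u)}{\alpha_u\,Eg_u'(s_u)} .$$
Lemma A.4 shows that $M_{ij}/(b_ib_j)$ is close to $\Gamma_u$, where $u$ is the lowest common ancestor of $i$ and $j$. The weights and links below $u$ cancel in this ratio. The lemma also shows that $|\Gamma_u|$ increases toward the leaves. This leads to the following procedure, where $\lambda=C_0B\{\log(pn)/n\}^{1/2}$.

**Step I.** Estimate $b$ and $M$ by sample means $\hat b$ and $\hat M$ from separate halves of the data. Keep the covariates with $|\hat b_j|>\lambda$, each as its own cluster.

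**Step II.** For distinct clusters $A,A'$ compute
$$t_{AA'}=\frac{\sum_{i\in A,\,j\in A'}\hat b_i\hat M_{ij}\hat b_j}{\|\hat b_A\|\|\hat b_{A'}\|},\qquad G_{AA'}=\frac{|t_{AA'}|\,\mathbf 1(|t_{AA'}|>10\lambda)}{\|\hat b_A\|\|\hat b_{A'}\|}.$$

**Step III.** If all the scores $G_{AA'}$ vanish, join all clusters under a root and stop. Otherwise take a pair $(A,A')$ of largest score. Create a unit whose children are $A$ and every $A''$ with $G_{AA''}\ge G_{AA'}/3$, and merge these clusters. Return to Step II unless one cluster remains.

The signal strength is
$$\chi=\min\Big\{\min_{j\text{ a leaf}}|b_j|,\ \min_{u:\,g_u\text{ nonlinear}}\ \min_{c\ne c'\in\mathrm{ch}(u)}|\Gamma_u|\,\|b_c\|\|b_{c'}\|\Big\}.$$

**Theorem 3.4.** *Assume (A1)–(A4). In particular, the covariates are independent and sub-Gaussian, every link of a unit other than a linear root has nonzero average curvature, and each input other than a normal covariate is small on the scale of that curvature. Let $C_0$ be large enough, depending only on the sub-Gaussian constant $\kappa$. If $n\ge\log(pn)$ and $\chi\ge100\lambda$, then with probability at least $1-1/n$:*

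*(i) Step I selects exactly the leaves, and $\max_j|\hat b_j-b_j|\le\lambda$;*

*(ii) Steps II and III return exactly the true tree.*

*Moreover, $b_j=\alpha_uw_j$ for every normal covariate entering a unit $u$ with coefficient $w_j$.*

**Remark 3.** With normal covariates, the single vector $\hat b$ thus estimates the covariate coefficients of every index, up to one scale factor per index. In a PLSIM, the linear covariates are the leaves attached to the root. For instance, $\mathbf X^\tau\boldsymbol\beta+\exp(\mathbf Z^\tau\boldsymbol\theta)$ with independent standard normal covariates satisfies (A3) and (A4), provided that $\boldsymbol\beta\neq0$ and $\boldsymbol\theta$ has at least two nonzero entries.

**Corollary 3.5.** *Let the unknown tree be complete and $m$-ary, so that $d=m^D$, and let $|Y|\le1$. Assume (A1), (A3) and (A4) with all $L_u=1$. Suppose that, for some $a\in(0,1]$, we have $E|g_o'(s_o)|\ge a$, and that every $|w_j|$ and every other $E|g_u'(s_u)|$ is at least $a/\sqrt m$. Apply Section 3.3 to half of the data and Section 3.1 to the other half. There is $C=C(a,\gamma,\kappa,\nu)$ such that, if*
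$$n\ge C^Dd^{1+1/D}\log(pn),$$
*then the tree is recovered with probability at least $1-2/n$. Conditionally on that event,*
$$E\|\hat f-f\|_2^2\le C^D(d/n)^{1/2}\log^4n.$$

If both $D$ and $m$ tend to infinity, the required sample size is $d^{1+o(1)}\log p$, although the wiring, the weights and the links are all unknown.

### 3.4. Computational lower bounds

We use the statistical query model (Kearns, 1998). An algorithm with *budget* $Q$ knows the law of $\mathbf T$. It adaptively chooses at most $Q$ functions $\psi(\mathbf T,Y)\in[-1,1]$ and receives each mean with error at most $1/Q$. It has *accuracy* $\epsilon$ on a class if, for every member and all admissible answers, its output satisfies $\|\hat f-f\|_1\le\epsilon$ with probability at least $1/2$.

**Theorem 3.6.** *Let $Y\in\{-1,1\}$.*

*(i) For each $A\ge1$ there are a constant $C_A$ and arbitrarily small $\epsilon$ with the following property. There is a known tree with $D\le d\le\{\log(1/\epsilon)\}^{C_A}$ for which, under independent uniform covariates, accuracy $\epsilon$ in model (2.1) requires a budget exceeding $\epsilon^{-A}$.*

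*(ii) Let $\mathbf T$ be uniform on $\{0,1\}^d$, with $d$ large. For a PLSIM with known coefficients and a known increasing link, but an unknown allocation of covariates to the two parts, accuracy $1/(16d)$ can require a budget exceeding $2^{d/4}$.*

**Remark 4.** By (i), no budget of the form $\exp(D^{o(1)})(d/\epsilon)^{O(1)}$ suffices for a known tree. By (ii), an unknown tree calls for some condition beyond monotonicity, already in the model of Zhang et al. (2012). Part (ii) embeds the classical parity lower bound.

## 4. Discussion

For monotone links and independent covariates, disjointness makes nested index models of logarithmic depth tractable when the tree is known. Average curvature, together with small individual inputs, reveals the tree.

The results have limits. They do not contain those of Zhang et al. (2012), who allow unknown correlations and some nonmonotone links, and who study limiting distributions. Our rate $n^{-1/4}$ is slower than the one-dimensional rates of Horowitz and Mammen (2007), and we do not claim that it is optimal. Condition (A4) excludes links whose average curvature vanishes by symmetry. Finally, we have not determined the exact cost of depth, which lies between a stretched exponential and an exponential in $D$.

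## Appendix

### A.1. Assumptions

**(A1)** $T_1,\dots,T_p$ are independent.

**(A2)** $E(|Y|-B)_+^2\le B^2/n$ for a known $B>0$.

**(A3)** Each leaf has $h_j=w_jT_j$ with $w_j\ne0$, and $T_j$ is bounded or normal. Each unit has $g_u\in C^3(\mathbb R)$ with $g_u'$ nowhere zero. The function $\zeta_u=g_u''/g_u'$ satisfies $|\zeta_u|\le L_u$ and $|\zeta_u'|\le L_u^2$. For each node $c\ne o$, define $r_c$ and $v_c$ as follows:

- for a unit, $r_c=\sup g_c-\inf g_c$ and $v_c=r_c^2/4$;
- for a bounded leaf, $r_c$ is the diameter of the support of $h_c$, and $v_c=r_c^2/4$;
- for a normal leaf, $r_c=0$ and $v_c=\mathrm{Var}(h_c)$.

There are $\eta\le1$ and $\nu<\infty$ such that, for every unit $u$, with the convention $0\cdot\infty=0$,
$$L_u\max_{c\in\mathrm{ch}(u)}r_c\le\eta,\qquad L_u^2\sum_{c\in\mathrm{ch}(u)}v_c\le\nu .$$

**(A4)** Each $T_j$ has mean zero and variance one, and $E\exp(T_j^2/\kappa^2)\le2$. For some $\gamma\in(0,1]$, every unit satisfies
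$$L_u>0,\qquad |Eg_u''(s_u)|\ge\gamma L_u|Eg_u'(s_u)|,$$
except that the root may instead have $L_o=0$. Also $\eta\le c_0\gamma$, where $c_0$ is a sufficiently small absolute constant.

Condition (A2) holds when $|Y|\le B$, and with $B$ of order $\sqrt{\log n}$ for sub-Gaussian responses. The logistic, softplus and exponential functions satisfy the curvature bounds of (A3) with $L_u=1$. A unit may have an unbounded link only if it is the root or its parent is linear. For logistic networks with fan-in $m$ and weights of order $m^{-1/2}$, $\nu$ is bounded and $\eta$ is of order $m^{-1/2}$.

### A.2. Notation and the error made at one node

Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ are absolute. For a leaf of the binary tree, put $\bar m_S=m_S$. For a node with children $S_1,S_2$, put
$$\bar m_S=E\{m_S(\mathbf T_S)\mid\hat m_{S_1}(\mathbf T_{S_1}),\hat m_{S_2}(\mathbf T_{S_2})\},$$
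where the sample is held fixed. Let $\delta_S^2=E\|\hat m_S-\bar m_S\|_2^2$.

We use the following result (Györfi et al., 2002, Theorem 11.5). Suppose that a response is bounded by $B$ and has regression function $m$. Let $\tilde m$ be the least squares estimator from $n'\ge2$ observations over a class $\mathcal F$, truncated at $\pm B$. If the subgraphs of $\mathcal F$ have VC dimension $V$, then
$$E\|\tilde m-m\|_2^2\le CB^2V\log n'/n'+2\inf_{\phi\in\mathcal F}\|\phi-m\|_2^2. \tag{A.1}$$

**Lemma A.1.** *Under the conditions of Theorem 3.1, $\sum_S\delta_S^2\le C\epsilon_n^2$.*

*Proof.* Each fold has at least $cn/H$ observations. By (A2) and Jensen's inequality, clipping changes any conditional mean of $Y$ by at most $B/\sqrt n$ in $L^2$. The same bound holds for clipping $m_S$ itself. For $|x|\le B$,
$$|R(x)-x|\le|x-\hat\mu|/N+B/n. \tag{A.2}$$

At a nonleaf node, condition on $\hat\mu$ and the folds of the lower levels. Apply (A.1) with covariate $(\hat m_{S_1},\hat m_{S_2})$. The class is a vector space of dimension at most $K^2$ that contains the regression function.

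At a leaf, the step functions produce at most $(l+1)^{2K}$ subgraph patterns on $l$ points, so $V\le CK^2$. Since $m_S$ is monotone, its clipped and rounded version has at most $K$ pieces. Its approximation error is bounded by (A.2) and the clipping bound.

In both cases, apply (A.2) also to $\tilde m_S$, and use $\|\bar m_S-\hat\mu\|_2\le\|m_S-\hat\mu\|_2$. This gives
$$\delta_S^2\le C\Big\{\frac{B^2HN^2\log^3n}{n}+\frac{E\|m_S-\hat\mu\|_2^2}{N^2}\Big\}. \tag{A.3}$$
Here $E\|m_S-\hat\mu\|_2^2\le\mathrm{Var}(m_S)+CB^2H/n$.

Blocks on one level are disjoint. By (A1), the functions $m_S-EY$ on that level are projections of $Y$ onto mutually orthogonal subspaces. Their variances therefore sum to at most $EY^2\le4B^2$. Summing (A.3) over all levels gives
$$\sum_S\delta_S^2\le CB^2H\big(dN^2\log^3n/n+N^{-2}\big)\le C\epsilon_n^2.\qquad\square$$

In the next three proofs the sample is held fixed, and $S$ has children $S_1,S_2$. Write $U_k=\mathbf T_{S_k}$. Draw $U_k'$ from the conditional law of $U_k$ given $\hat m_{S_k}(U_k)$, independently for $k=1,2$. Then $U_k'$ has the law of $U_k$, and $\hat m_{S_k}(U_k')=\hat m_{S_k}(U_k)$.

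Under (A1), the pairs $(U_1,U_1')$ and $(U_2,U_2')$ are independent. Given the two estimated indices, $U_1$ and $U_2$ remain independent, and $(U_1',U_2')$ is an independent copy of $(U_1,U_2)$.

### A.3. Proof of Theorem 3.1

By Jensen's inequality and the triangle inequality,
$$\|m_S-\bar m_S\|_1\le E|m_S(U_1,U_2)-m_S(U_1',U_2)|+E|m_S(U_1',U_2)-m_S(U_1',U_2')|.$$
By (A1), Jensen's inequality and (2.2), the $k$th term is at most
$$E|m_{S_k}(U_k)-m_{S_k}(U_k')|\le2\|m_{S_k}-\hat m_{S_k}\|_1. \tag{A.4}$$
The last step uses $\hat m_{S_k}(U_k')=\hat m_{S_k}(U_k)$.

Hence $e_S=E\|\hat m_S-m_S\|_1$ satisfies $e_S\le2e_{S_1}+2e_{S_2}+\delta_S$, and $e_S\le\delta_S$ at the leaves. At the root, $m_S=f$. Therefore
$$E\|\hat f-f\|_1\le2^H\sum_S\delta_S\le2^Dd\,(2d)^{1/2}\Big(\sum_S\delta_S^2\Big)^{1/2}.$$
Lemma A.1 completes the proof. $\square$

### A.4. Proof of Theorem 3.2

**Lemma A.2.** *Under (A1) and (A3), $F_u'$ is nowhere zero and*
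$$|F_u''/F_u'-\zeta_u|\le\eta L_u,\qquad |F_u''|\le2L_u|F_u'|.$$
*Any two values of $F_u'/g_u'$ have ratio at most $e^{2\eta}$. If $c$ is a unit with parent $u$, then $|\alpha_c|\ge e^{-2\eta}|\alpha_u|E|g_c'(s_c)|$. If also $r_c<\infty$, then $|\alpha_c|\le L_cr_c|\alpha_u|/2$.*

*Proof.* We use induction from the root, where $F_o=g_o$. For a unit $c$ with parent $u$, we have $F_c=\Phi\circ g_c$, where
$$\Phi(y)=EF_u(y+s_u-h_c).$$
If $L_u=0$, then $\Phi$ is linear. If $L_u>0$, the children of $u$ are bounded or normal, and $F_u',F_u''$ grow at most exponentially, so we may differentiate under the expectation. Since $F_u'$ has one sign, $|\Phi''|\le2L_u|\Phi'|$. Hence $F_c'/g_c'=\Phi'\circ g_c$ varies by a factor of at most $e^{2L_ur_c}\le e^{2\eta}$.

When $r_c<\infty$, integrating $|g_c'(x)|\ge|g_c'(x_0)|e^{-L_c|x-x_0|}$ over $x$ gives $\sup|g_c'|\le L_cr_c/2$. Therefore
$$|F_c''/F_c'-\zeta_c|=|g_c'|\,|(\Phi''/\Phi')\circ g_c|\le\eta L_c.$$
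This also holds when $r_c=\infty$, because $\Phi$ is then linear. Finally, $\alpha_c=E\{\Phi'(h_c)g_c'(s_c)\}$ and $\alpha_u=E\Phi'(h_c)$, which give the last two assertions. $\square$

**Lemma A.3.** *Let $\varphi>0$, and let $\log\varphi$ be $L$-Lipschitz. Let $X$ be a sum of independent variables $h_c$, each bounded or normal, with $v_c$ as in (A3). Then*
$$E\varphi(X)^2\le\exp\Big(L^2\sum_cv_c\Big)\{E\varphi(X)\}^2.$$

*Proof.* For one variable with range of length $r$, the values of $\varphi$ lie in an interval $[x,xe^{Lr}]$. Kantorovich's inequality gives
$$E\varphi^2/(E\varphi)^2\le\cosh^2(Lr/2)\le e^{L^2r^2/4}.$$
An average of translates of $\varphi$ again has an $L$-Lipschitz logarithm, so the variables can be integrated out one at a time. A normal variable is a limit of normalized Rademacher sums with the same total $v_c$. The moments converge because these sums are uniformly sub-Gaussian. $\square$

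Let $S_1,S_2$ consist of children of the unit $u$. Let $X_1,X_2$ be the corresponding partial sums of $s_u$, and let $v(S_k)$ be the sum of $v_c$ over the children in $S_k$. Then $m_S=\Psi(X_1+X_2)$, where $\Psi$ is an average of translates of $F_u$.

By Lemma A.2, for $x\ne x'$ the function $y\mapsto|\Psi(x+y)-\Psi(x'+y)|$ has a $2L_u$-Lipschitz logarithm. The difference has constant sign, so Lemma A.3 gives
$$E\{m_S(t,U_2)-m_S(t',U_2)\}^2\le e^{4L_u^2v(S_2)}\{m_{S_1}(t)-m_{S_1}(t')\}^2.$$
When $L_u=0$ this is an identity. The same bound holds with $S_1$ and $S_2$ exchanged.

Apply the Efron–Stein inequality conditionally on the two estimated indices:
$$\|m_S-\bar m_S\|_2^2\le\tfrac12E\{m_S(U_1,U_2)-m_S(U_1',U_2)\}^2+\tfrac12E\{m_S(U_1,U_2)-m_S(U_1,U_2')\}^2.$$
Also,
$$\tfrac12E\{m_{S_k}(U_k)-m_{S_k}(U_k')\}^2=E\,\mathrm{Var}(m_{S_k}\mid\hat m_{S_k})\le\|m_{S_k}-\hat m_{S_k}\|_2^2.$$
The function $\hat m_S-\bar m_S$ depends only on the two estimated indices, so it is orthogonal to $m_S-\bar m_S$. Thus $E_S=E\|\hat m_S-m_S\|_2^2$ satisfies
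$$E_S\le e^{4L_u^2v(S_2)}E_{S_1}+e^{4L_u^2v(S_1)}E_{S_2}+\delta_S^2.$$

Along a path of the binary tree, the siblings met within one unit are disjoint. The factors contributed by that unit therefore multiply to at most $e^{4\nu}$. Hence $E\|\hat f-f\|_2^2\le e^{4\nu D}\sum_S\delta_S^2$, and Lemma A.1 applies. $\square$

### A.5. Proof of Proposition 3.3

We have $E(Y\varpi_S\mid\mathbf T_S)=m_S$. The proof of (A.3) did not use independence, and $\|m_S-\hat\mu\|_2\le2B$. Hence $\delta_S\le C\Lambda\epsilon_n$.

For every function $\phi$ of the two estimated indices, $\|m_S-\bar m_S\|_1\le2\|m_S-\phi\|_1$. Take $\phi$ to be the conditional mean of $m_S(U_1',U_2')$. Marginalizing the bounds on $\varpi_{S_1}$ and $\varpi_{S_2}$ gives
$$P_S\le\Lambda P_{S_1}\otimes P_{S_2},\qquad P_{S_2}\otimes P_{S^c}\le\Lambda P_{S_1^c},\qquad P_{S_1}\otimes P_{S^c}\le\Lambda P_{S_2^c}.$$
The first inequality lets us make $U_1,U_2$ independent at the cost of a factor $\Lambda$. We then split the difference into two terms as in Section A.3. The other two inequalities let us apply (2.2) and (A.4) to these terms at the cost of a second factor $\Lambda$. Thus
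$$e_S\le4\Lambda^2(e_{S_1}+e_{S_2})+\delta_S,$$
and iteration gives the result. $\square$

### A.6. Proof of Theorem 3.4

**Lemma A.4.** *Assume (A1), (A3) and (A4). If the leaves $i\ne j$ have lowest common ancestor $u$, then*
$$|M_{ij}-\Gamma_ub_ib_j|\le0.02\,|\Gamma_ub_ib_j|.$$
*If the unit $c$ is a child of $u$, then $|\Gamma_c|\ge10|\Gamma_u|$.*

*Proof.* If $u$ is a linear root, then $M_{ij}=\Gamma_u=0$ and both claims hold. Suppose that $L_u>0$.

Let $T_i^*$ have the zero-bias distribution of $T_i$ (Goldstein and Reinert, 1997). It satisfies $E\{T_i\varphi(T_i)\}=E\varphi'(T_i^*)$ and lies in the convex hull of the support of $T_i$. If $T_i$ is normal, then $T_i^*$ has the same law as $T_i$.

Let $c,c'$ be the children of $u$ containing $i,j$. Replace $T_i$ by $T_i^*$, and let $\pi_i$ be the mean of $\partial h_c/\partial T_i$ under this replacement. The derivative is bounded and has one sign, so $(\partial h_c/\partial T_i)/\pi_i$ is a probability density. Let $h_c^*$ have the law of $h_c$ under that density. Define $\pi_j$ and $h_{c'}^*$ in the same way.

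Since $E(Y\mid\mathbf T_u)=F_u(s_u)$, independence gives
$$b_i=\pi_iEF_u'(s_u-h_c+h_c^*),\qquad M_{ij}=\pi_i\pi_jEF_u''(s^*), \tag{A.5}$$
where $s^*=s_u-h_c-h_{c'}+h_c^*+h_{c'}^*$. We can couple the variables so that $|h_c^*-h_c|\le r_c$, and likewise for $c'$. Lemma A.2 then gives
$$e^{-2\eta}\le b_i/(\pi_i\alpha_u)\le e^{2\eta}. \tag{A.6}$$

Moreover $L_u|s^*-s_u|\le2\eta$. By Lemma A.2 and $|\zeta_u'|\le L_u^2$,
$$\frac{F_u''(s^*)}{F_u'(s^*)}=\zeta_u(s_u)+O(\eta L_u),\qquad \frac{F_u'(s^*)}{\alpha_u}=\frac{g_u'(s_u)}{Eg_u'(s_u)}\{1+O(\eta)\}.$$
Multiply these two expressions, take expectations, and use (A.5) and (A.6). We obtain
$$\frac{M_{ij}}{b_ib_j}=\frac1{\alpha_u}\Big\{\frac{Eg_u''(s_u)}{Eg_u'(s_u)}+O(\eta L_u)\Big\}=\Gamma_u\{1+O(\eta/\gamma)\}.$$

For any unit $c$ that is a child of $u$, Lemma A.2 also gives
$$|\Gamma_u|\le\frac{L_u}{|\alpha_u|}\le\frac{\eta L_c}{2|\alpha_c|}\le\frac{\eta}{2\gamma}|\Gamma_c|.$$
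Both claims follow when $c_0$ is small. $\square$

**Step B.1: concentration.** Let $t^0_{AA'}$ be $t_{AA'}$ with $M$ in place of $\hat M$. Given the first half of the data, $t_{AA'}$ is a sample mean. Each term is the clipped response times two unit-norm linear forms in $\mathbf T$, so it is sub-exponential with norm at most $C\kappa^2B$. The two forms are independent, so by (A2) clipping changes the mean by at most $B/\sqrt n$. The same bounds hold for $\hat b_j$.

By Bernstein's inequality and a union bound, with probability at least $1-1/n$,
$$|\hat b_j-b_j|\le\lambda,\qquad |t_{AA'}-t^0_{AA'}|\le\lambda,$$
for all $j$ and all pairs of disjoint nodes $A,A'$ of the true tree. We work on this event. Irrelevant covariates have $b_j=0$, so (i) follows. Also $|\hat b_j/b_j-1|\le0.01$ for every leaf.

**Step B.2: the scores.** Let $A,A'$ be disjoint true nodes with lowest common ancestor $u$. By Lemma A.4,
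$$\Big|\frac{t^0_{AA'}}{\|\hat b_A\|\|\hat b_{A'}\|}-\Gamma_u\Big|\le0.05|\Gamma_u|.$$
If $|t_{AA'}|>10\lambda$, then $|t^0_{AA'}/t_{AA'}-1|\le0.1$. Hence every nonzero score lies in $[\frac34|\Gamma_u|,\frac54|\Gamma_u|]$.

If $A,A'$ are children of a nonlinear unit, then $\chi\ge100\lambda$ gives $|t^0_{AA'}|>11\lambda$, so their score is nonzero. If $u$ is a linear root, the score is zero.

**Step B.3: induction.** Suppose that all current clusters are true nodes. Call a unit *unfinished* if it is a proper ancestor of a cluster, and *ready* if all its children are clusters. Every unfinished unit is ready or has a ready descendant.

If all scores vanish, no nonlinear unit is ready. The only unfinished unit is then a linear root, and Step III is correct.

Otherwise, let $u$ be the lowest common ancestor of the maximizing pair $(A,A')$. If $u$ were not ready, a ready descendant would produce a score of at least $\frac34\cdot10|\Gamma_u|$, contradicting maximality. So $u$ is ready and $A$ is one of its children. Each other child $A''$ has
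$$G_{AA''}\ge\tfrac34|\Gamma_u|\ge\tfrac35G_{AA'}.$$
Each cluster $A''$ outside $u$ has
$$G_{AA''}\le\tfrac18|\Gamma_u|\le\tfrac16G_{AA'}.$$
Step III therefore creates exactly $u$. This proves (ii).

The final assertion is Stein's identity applied to $b_j=E\{T_jF_u(s_u)\}$. $\square$

### A.7. Proof of Corollary 3.5

Put $a_1=ae^{-2}$, and let $u$ lie $k\ge1$ levels above the leaves. Apply Lemma A.2 along the tree, and (A.6) at the parent of each leaf. For every leaf $j$ below $u$,
$$|\alpha_u|\ge a(a_1/\sqrt m)^{D-k},\qquad |b_j|\ge(a_1/\sqrt m)^k|\alpha_u|.$$
Each child $c$ of $u$ has $m^{k-1}$ leaves, so $\|b_c\|\ge a_1^k|\alpha_u|/\sqrt m$. Since $|\Gamma_u|\ge\gamma/|\alpha_u|$, it follows that
$$\chi\ge\gamma a_1^{2D+1}(dm)^{-1/2}.$$
Now use $m=d^{1/D}$ and $H\le2\log_2d$ in Theorems 3.4 and 3.2. $\square$

### A.8. Proof of Theorem 3.6

Write $\langle\cdot,\cdot\rangle$ for the inner product in $L^2(P)$.

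**Step C.1: a general bound.** This is the usual adversary argument. Let $f=f_0+r$ be a random regression function, with $f_0$ fixed and $|f|,|f_0|\le1$. Let $\xi$ be a random function with $|\xi|\le1$ and $\langle r,\xi\rangle\ge2\epsilon$. Suppose that, for every fixed real function $\psi$ of $\mathbf T$,
$$E\langle\psi,r\rangle^2\le\delta\|\psi\|_2^2,\qquad E\langle\psi,\xi\rangle^2\le\delta\|\psi\|_2^2. \tag{A.7}$$

Every query has the form $\psi_0(\mathbf T)+Y\psi_1(\mathbf T)$ with $|\psi_1|\le1$. Answer as if $f=f_0$. By Chebyshev's inequality, all $Q$ answers are admissible except with probability $Q^3\delta$.

The output $\hat f$ produced by these answers is independent of $(r,\xi)$, and we may assume $|\hat f|\le1$. Moreover,
$$\|\hat f-f\|_1\ge\langle r,\xi\rangle-\langle\hat f-f_0,\xi\rangle.$$
By Chebyshev's inequality again, the probability of success is at most
$$Q^3\delta+4\delta/\epsilon^2. \tag{A.8}$$

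**Step C.2: proof of (ii).** Let $G$ be a uniformly random subset of $\{1,\dots,d\}$. Take the increasing link $g(x)=x+\cos(\pi x)/4$, and set
$$f=\frac1{2d}\Big\{\sum_{j\notin G}T_j+g\Big(\sum_{j\in G}T_j\Big)\Big\}.$$
Then $f_0=\sum_jT_j/(2d)$ and $r=\xi/(8d)$, where $\xi=(-1)^{\sum_{j\in G}T_j}$. The $2^d$ parities are orthonormal, so (A.7) holds with $\delta=2^{-d}$. For $\epsilon=1/(16d)$ and $Q\le2^{d/4}$, the bound (A.8) tends to zero.

**Step C.3: the models for (i).** Fix an integer $\ell\ge8A$, and let $W$ be a large integer. Define
$$W_0=W,\quad W_{i+1}=W_i^{9\ell},\quad k=W_\ell,\quad d=3kW,\quad q=\lceil e^{W/\ell}\rceil,$$
$$\rho_t=qk\,2^{(d-t)/k},\qquad a_t=1/(6\rho_t),\qquad 1\le t\le d.$$

Choose $\bar\omega_t\in[\rho_t,2\rho_t]$ for $t=1,2,\dots$ in turn so that, for each $0\le i<\ell$,
$$\Big|\bar\omega_t+\sum_sj_s\bar\omega_s\Big|\ge\rho_tW_i^{-4\ell}. \tag{A.9}$$
This is required for every sum of at most $\ell$ terms with $t-W_i\le s<t$ and integers $|j_s|\le W_i$. There are at most $W_i^{3\ell}$ such sums. The excluded values of $\bar\omega_t$ have measure at most $2\rho_t\sum_iW_i^{-\ell}<\rho_t$, so the choice is possible.

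Independently for each $t$, draw $\omega_t$ uniformly from the $q$ integers in $[\bar\omega_t,\bar\omega_t+q)$, and draw $\phi_t$ uniformly from $[0,2\pi]$. Let the covariates be uniform on $[-\pi,\pi]$. Starting from $x_0=0$, put
$$z_t=x_{t-1}+T_t,\qquad \xi_t=\sin(\omega_tz_t+\phi_t),\qquad x_t=z_t+a_t\xi_t,\qquad f=x_d/(4d).$$
Since $\omega_t\le3\rho_t$, the link $z_t\mapsto x_t$ has derivative in $[1/2,3/2]$. Thus $f$ follows (2.1) on a fixed tree of depth $d-1$, and $|f|\le1$. We have $f=f_0+r$ with
$$f_0=\frac1{4d}\sum_tT_t,\qquad r=\frac1{4d}\sum_ta_t\xi_t.$$

Given $T_1,\dots,T_{d-1}$, the phase of $\xi_d$ is uniform. Hence
$$\langle r,\xi_d\rangle=\frac{a_d}{8d}=\frac1{48dqk}.$$
Both $d$ and $k$ are polynomial in $W$. For large $W$ this quantity is therefore at least $2\epsilon$, where $\epsilon=e^{-2W/\ell}$.

**Step C.4: reduction to a random walk.** Let $J_j$ be the Bessel functions, so that $e^{\mathrm ix\sin y}=\sum_jJ_j(x)e^{\mathrm ijy}$ and $\sum_jJ_j(x)^2=1$. Applying this expansion to $x_{t-1},\dots,x_1$ in turn gives the Fourier series
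$$e^{\mathrm i\omega_tz_t}=\sum_{j_1,\dots,j_{t-1}}\Big\{\prod_{s<t}J_{j_s}(a_s\Omega_{s+1})e^{\mathrm ij_s\phi_s}\Big\}\exp\Big(\mathrm i\sum_{s\le t}\Omega_sT_s\Big),$$
where $\Omega_t=\omega_t$ and $\Omega_s=\Omega_{s+1}+j_s\omega_s$.

Take the inner product with $\psi$ and square its modulus. Averaging over the phases removes all cross terms. Averaging next over the frequencies gives
$$E|\langle\psi,e^{\mathrm i\omega_tz_t}\rangle|^2=E|\hat\psi(\Omega_1,\dots,\Omega_t,0,\dots,0)|^2.$$
Here $\hat\psi$ denotes the Fourier coefficients of $\psi$. On the right, $\Omega_t,\Omega_{t-1},\dots,\Omega_1$ is a Markov chain that starts at $\omega_t$. At time $s$ it moves from $\Omega$ to $\Omega+j\omega_s$, where $j$ has probability $J_j(a_s\Omega)^2$ and $\omega_s$ is drawn independently. By Parseval's identity,
$$E\langle\psi,\xi_t\rangle^2\le\|\psi\|_2^2\,\max_{\text{paths}}P(\text{path}). \tag{A.10}$$

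**Step C.5: every path is unlikely.** We show that the maximum in (A.10) is at most $e^{-W}$ when $t>k$. We use three facts.

(a) A specified nonzero move has probability at most $1/q$, because each $j\ne0$ is compatible with at most one value of $\omega_s$.

(b) The probability of not moving is $J_0(x)^2\le\exp\{-c\min(x^2,1)\}$, where $x=a_s\Omega$.

(c) Multipliers with $|j|\ge3|x|+W$ have total probability at most $e^{-W}$. Indeed, $|J_j(x)|\le(|x|/2)^{|j|}/|j|!\le2^{-|j|}$ in this range.

Suppose that some path has probability greater than $e^{-W}$. We claim that, for each $i\le\ell$, it has at least $i$ nonzero moves, and that the first $i$ of them occur at times $s\ge t-W_i$ and can be written with multipliers $|j|\le W_i$.

The claim is trivial for $i=0$. Assume it for some $i<\ell$, and let $\Omega$ be the state after these $i$ moves. Then $\Omega$ differs from a combination in (A.9) by at most $\ell W_iq$, which is less than $\frac12\rho_tW_i^{-4\ell}$. For $t-k\le s\le t$ we have $\rho_t\le\rho_s\le2\rho_t$. For such $s$, therefore,
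$$W_i^{-4\ell}/24\le a_s|\Omega|\le\ell W_i .$$

By (b), the path moves again within $CWW_i^{8\ell}$ steps. For large $W$, that move occurs at a time $s\ge t-W_{i+1}\ge1$. By (c), it can be written with a multiplier of size at most $3\ell W_i+W\le W_{i+1}$. This proves the claim.

The path thus has at least $\ell$ nonzero moves. By (a), its probability is at most $q^{-\ell}\le e^{-W}$, a contradiction.

**Step C.6: conclusion.** For $t\le k$ we have $a_t\le e^{-W}$. Together with (A.10), Step C.5 and Minkowski's inequality, this gives (A.7) with $\xi=\xi_d$ and $\delta=e^{-W}$.

If $Q\le\epsilon^{-A}$, then $Q\le e^{W/4}$, and (A.8) is at most $e^{-W/4}+4e^{-W/2}$. This tends to zero. Finally, $d=3W^{1+(9\ell)^\ell}\le\{\log(1/\epsilon)\}^{C_A}$ for a suitable $C_A$ and all large $W$. $\square$
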